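# Learning to Play from Imperfect Equilibria without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse game theory fits utilities to observed equilibria so that the fitted game can be solved in new situations. The suboptimality loss makes the fit a convex problem, but its predictive guarantee needs strong monotonicity, which fails already in zero-sum matrix games. We determine the computational cost of the task without that assumption. The learner sees arbitrarily selected approximate equilibria of a monotone game with $d$ unknown linear parameters and $m$ pure strategies. In a new context, it must return an approximate equilibrium of the *true* game. First, we solve this problem in time $\exp(\tilde O(\sqrt{d\log m}))$ at inverse-polynomial accuracy, by replacing the fitted game with a committee of fitted games. Second, we give an algorithm that runs in polynomial time at every fixed accuracy $\varepsilon$, with exponent $\tilde O(1/\sqrt\varepsilon)$. Third, we show that both square roots are optimal under the near-exponential hardness of learning with errors. The lower bound in $d$ holds even for exact equilibria of $2\times2$ zero-sum games, which are easy to fit, easy to solve, and learnable from polynomially many samples.

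## I. Introduction

An operator who has recorded equilibrium behavior under past conditions wants to name an equilibrium for conditions not yet seen. The standard method has two steps: choose utilities that explain the records, then solve the fitted game [2]–[4]. Feik, Pinson and Paccagnan [1] give the first step a convenient form. Their suboptimality loss adds up what the players would gain by deviating from a recorded profile. It is convex and can be minimized using best responses alone. They support the second step with a bound on the prediction error whose constant is $\mu-L/2$, where $\mu$ is the modulus of strong monotonicity and $L$ bounds the curvature of individual utilities. They note that this guarantee is lost without strong monotonicity.

The missing case includes zero-sum matrix and polymatrix games. The difficulty there is that an equilibrium can be sustained by deviations that are never played, and whose payoffs are never revealed. A fitted game may then explain all the data and still have equilibria that are highly exploitable in the true game. For a single agent with linear utility, this causes no computational obstacle [5], and sharp generalization bounds are known [6]. For games, recent work fits monotone models [7], assumes entropy-regularized play [8], estimates the set of compatible payoffs [9], or lets the learner observe reactions to its own recommendations [10]. To our knowledge, the complexity of producing new equilibria from passive observations has remained open, even for zero-sum games.

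We settle it up to lower-order terms in the exponent. We assume no identifiability, no uniqueness of equilibria, and no model of the selection rule or of the noise, apart from a bound $\eta$ on how far the observations are from equilibrium.

> **C1.** For every monotone game, we construct a committee of parameters with small training loss whose *common* equilibria are approximate equilibria of the true game. The running time is $\exp\big(O(\sqrt{d\log(1/\varepsilon)\log(m/\delta)})\big)$ times a polynomial, where $\delta$ is the failure probability. When utilities are affine in the own action, no player can gain more than $\eta+\varepsilon$.

> **C2.** We obtain the same guarantee in time $(m/\varepsilon\delta)^{O(1/\sqrt\varepsilon)}$ times a polynomial. At fixed accuracy, this is polynomial in the number of players, strategies and parameters.

> **C3.** Under learning with errors (LWE), time $\exp((d\log m)^{1/2-o(1)})$ and time $\exp(\varepsilon^{-1/2+o(1)})$ are necessary. This holds for zero-sum games with exact data and for every learner, whatever loss it uses. In network games with exponentially many routes, the necessary time rises to $\exp(d^{1-o(1)})$.

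Several ideas come from learning theory. That few samples suffice (Proposition 1) is an application of Joshi et al. [11], whose method is related to [12] and enumerates the reward class. The trade-off between guessing constraints and shrinking volume in C1 is due to Patel and Vempala [13], for intersections of halfspaces. Their learner has negative examples and can test its hypotheses. Ours can do neither, since it never learns whether a recommendation was an equilibrium. C2 uses Chebyshev polynomials as in [14], a polynomial kernel as in [15], and expected variational inequalities [16]. C3 follows the cryptographic approach of [17] and the lattice-based reduction of [18].

## II. Equilibrium Learning without Strong Monotonicity

### A. Inverse Game Setup

We use the model of [1]. In context $s$, player $i\in\{1,\dots,P\}$ chooses $x_i\in\mathcal X_i(s)$, and $\mathcal X(s)=\prod_i\mathcal X_i(s)\subset\mathbb R^n$. The utility is $U_i(x,s;\theta)=\theta^\top\varphi_i(x,s)$, where $\varphi_i$ is known and continuously differentiable in $x_i$, and $\theta\in\Theta\subset\mathbb R^d$. The pseudo-gradient, with blocks $F_i=-\nabla_{x_i}U_i$, then has the form $F(\theta;x,s)=\Phi(x,s)\theta$. We omit $s$ when it is fixed.

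**Assumption 1** (Monotone game). For every context:

1. The sets $\mathcal X_i$ are polytopes with at most $m$ vertices in total, and $\mathcal X$ has diameter at most $D$.
2. The set $\Theta$ is closed and convex, lies in the unit ball, and contains a ball of radius $r_0$.
3. For every $\theta\in\Theta$, the map $F(\theta;\cdot)$ is monotone on $\mathcal X$, and $F_i$ is $L$-Lipschitz in $x_i$.
4. For all $x,x',z\in\mathcal X$, we have $\|\Phi(z)\|\le G$ and $\|\Phi(z)^\top(x-x')\|\le1$.

The last inequality fixes the unit of utility. If $\Theta$ is lower-dimensional, as with the simplex normalization of [1], balls and volumes are taken in its affine hull. Monotonicity implies that each utility is concave in the own action. Zero-sum matrix and polymatrix games have $L=0$.

Running times count arithmetic operations, evaluations of $\Phi$, projections onto $\mathcal X(s)$, and calls to a separation oracle for $\Theta$. The vertices are given. We write $\mathrm{poly}$ for a fixed polynomial in $n,m,d,G,D,1/\varepsilon,1/\delta$ and $\log(1/r_0)$.

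### B. Measuring Success

Let
$$\Delta_i(\theta;x)=\max_{x_i'\in\mathcal X_i}U_i(x_i',x_{-i};\theta)-U_i(x;\theta),\qquad \Delta=\max_i\Delta_i .$$
The suboptimality loss of [1] and the variational inequality loss of [2] are
$$\ell_{\rm sub}(\theta;x)=\sum_i\Delta_i(\theta;x),\qquad \ell_{\rm VI}(\theta;x)=\max_{x'\in\mathcal X}F(\theta;x)^\top(x-x').$$
We have $\Delta\le\ell_{\rm sub}\le\ell_{\rm VI}$, and $\ell_{\rm sub}=\ell_{\rm VI}$ when $L=0$ [1]. By Assumption 1.4, $\Delta$ and $\ell_{\rm VI}$ are maxima of linear functions of $\theta$ of norm at most one. They are therefore convex and $1$-Lipschitz in $\theta$.

**Assumption 2** (Imperfect equilibria). The pairs $(s^j,\hat x^j)$ are i.i.d., with $\hat x^j\in\mathcal X(s^j)$. For some $\theta^\star\in\Theta$ and a known $\eta\in[0,1]$, we have $\ell_{\rm VI}(\theta^\star;\hat x^j,s^j)\le\eta$ almost surely.

The errors may be biased, may depend on the context, and may result from projecting a perturbed equilibrium onto the feasible set. Exact equilibria correspond to $\eta=0$. Put
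$$\omega(t)=t+2D\sqrt{Lt}.$$

**Definition 1** (Learner). Let $\varepsilon,\delta\in(0,1/2]$. An $(\varepsilon,\delta)$-*learner* receives training pairs and an independent context $s$ from the same distribution. It returns $x\in\mathcal X(s)$ such that
$$\Pr\big[\Delta(\theta^\star;x,s)\le\omega(\eta+\varepsilon)\big]\ge1-\delta$$
whenever Assumption 2 holds. The probability covers the data, the new context and the learner's randomness. The running time includes both training and prediction.

When $L=0$, the data have suboptimality loss at most $\eta$, and the learner must return an $(\eta+\varepsilon)$-equilibrium. No calibration constant appears.

### C. Relation to Existing Guarantees

Loss minimization controls the *observed* profile in the *fitted* game. Definition 1 concerns the *recommended* profile in the *true* game. The following example separates the two.

A minimizing player chooses among three rows, and a maximizing player either passes or challenges. Passing pays $0$, and a challenge pays $(0,\theta,-\theta)$, with $\theta\in[-1,1]$. The observation (row 1, pass) has zero loss for every $\theta$. If the estimate satisfies $\hat\theta\le0$, then (row 2, pass) is an equilibrium of the fitted game, but it has $\Delta=1$ when $\theta^\star=1$. The case $\hat\theta\ge0$ is symmetric.

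Now take the *two* estimates $-1$ and $1$. Their common equilibria have the maximizer pass and put equal weight on rows 2 and 3. These profiles are equilibria for every $\theta^\star$. Section III develops this observation.

Before that, we record that the problem is statistically easy.

**Proposition 1** (Sample complexity, after [11]). With unlimited computation, $N=\lceil d\log_2(6/\varepsilon)/\delta\rceil$ samples suffice to obtain $\Delta\le\eta+\varepsilon$ with probability $1-\delta$.

*Proof.* Take an $\varepsilon/2$-net of $\Theta$ with at most $(6/\varepsilon)^d$ points, each of weight one. A point $\theta$ *accepts* $x$ if $\Delta(\theta;x,s)\le\eta+\varepsilon/2$. For each sample in turn, choose a profile $x$ accepted by the largest total weight. Then delete the points that reject $\hat x$, and double the weights of the remaining points that reject $x$.

By the choice of $x$, the weight added is at most the weight deleted. The net point nearest to $\theta^\star$ is never deleted, and it doubles whenever $\Delta(\theta^\star;x,s)>\eta+\varepsilon$. This happens at most $d\log_2(6/\varepsilon)$ times. Predict with the weights from the start of a uniformly random round. ∎

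## III. Learning via Unilateral Tests

We first reduce the equilibrium condition to $m$ linear inequalities in $\theta$. Set
$$\lambda=\min\Big\{1,\sqrt{(\eta+\varepsilon)/(LD^2)}\Big\},$$
with $\lambda=1$ if $L=0$. A *test* is a pair $c=(i,v)$, where $v$ is a vertex of $\mathcal X_i$. Define
$$z_c(x)=\big(x_i+\lambda(v-x_i),\,x_{-i}\big),\qquad a_c(x)=\Phi(z_c(x))^\top(x-z_c(x)),$$
and let $\ell_{\rm test}(\theta;x)=\max_c\theta^\top a_c(x)$. Note that $\|a_c(x)\|\le1$. When $L=0$, the number $\theta^\top a_c(x)$ is exactly the gain of player $i$ from switching to $v$.

**Lemma 1** (Tests). Let $\theta\in\Theta$ and $x,y\in\mathcal X$.

(a) If $\ell_{\rm test}(\theta;x)\le\eta+\varepsilon$, then $\Delta(\theta;x)\le\omega(\eta+\varepsilon)$.

(b) For every test $c$,
$$F(\theta;z_c(x))^\top(x-y)\ \ge\ \theta^\top a_c(x)-\ell_{\rm VI}(\theta;y).$$

*Proof.* (a) Concavity gives $\Delta_i\le\max_vF_i(\theta;x)^\top(x_i-v)$. By the Lipschitz bound,
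$$\theta^\top a_{(i,v)}(x)\ge\lambda\big[F_i(\theta;x)^\top(x_i-v)-\lambda LD^2\big].$$
Hence $\Delta_i\le(\eta+\varepsilon)/\lambda+\lambda LD^2\le\omega(\eta+\varepsilon)$.

(b) Write $z=z_c(x)$. Monotonicity gives
$$F(\theta;z)^\top(z-y)\ge F(\theta;y)^\top(z-y)\ge-\ell_{\rm VI}(\theta;y).$$
Add $F(\theta;z)^\top(x-z)=\theta^\top a_c(x)$ to both sides. ∎

Part (b) says that a failed test points toward every approximate equilibrium. This lets us solve many games at once. Put $\kappa=\varepsilon/6$. For a finite *committee* $\mathcal C\subset\Theta$, the routine $\mathrm{Consensus}(\mathcal C,s)$ starts at a vertex $x$ of $\mathcal X(s)$. While some $\theta\in\mathcal C$ and some test $c$ satisfy $\theta^\top a_c(x)>\eta+4\kappa$, it updates
$$x\leftarrow\Pi_{\mathcal X}\big(x-\kappa G^{-2}F(\theta;z_c(x))\big).$$
It reports failure if more than $(GD/\kappa)^2$ updates are needed. Otherwise it returns $x$.

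**Lemma 2** (Consensus). Suppose that some $y\in\mathcal X(s)$ satisfies $\ell_{\rm VI}(\theta;y)\le\eta+3\kappa$ for all $\theta\in\mathcal C$. Then $\mathrm{Consensus}(\mathcal C,s)$ succeeds.

*Proof.* By Lemma 1(b), each update direction $g=F(\theta;z_c(x))$ satisfies $g^\top(x-y)>\kappa$. Also $\|g\|\le G$. Each update therefore reduces $\|x-y\|^2$ by at least $\kappa^2/G^2$, and this quantity starts at no more than $D^2$. ∎

We draw the committee from a sublevel set of the training loss,
$$V=\{\theta\in\Theta:\ \ell_{\rm VI}(\theta;\hat x^j,s^j)\le\eta+\kappa,\ \ j=1,\dots,N\}.$$
This set is convex, and maximizing over each player's vertices gives a separation oracle for it. If $N$ is large compared with the committee, the unseen equilibrium of a new context can serve as $y$ in Lemma 2, so consensus usually exists.

It remains to make the committee diverse enough to reject bad recommendations. We cannot tell which recommendations are bad. We therefore keep a tree of conjectures of the form "test $c$ failed in round $t$", and give each conjecture seats on the committee.

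**Algorithm 1** (Committee learning). *Parameters:* integers $N,H,T,r$.

1. Form $V$ from $N$ samples, and make it the root of a tree, at depth $0$.
2. Whenever a node $K$ is created, add $H$ independent, nearly uniform points of $K$ to the committee. The node is discarded instead if the sampler certifies that it contains no ball of radius $\kappa r_0/2$.
3. For $t=1,\dots,T$:
   - Let $\mathcal C_t$ be the current committee. Draw a fresh context $s_t$ and run $\mathrm{Consensus}(\mathcal C_t,s_t)$.
   - If it returns $x_t$, then for each node $K$ of depth less than $r$ present at the start of the round, and each test $c$, create the child
$$K\cap\{\theta:\ \theta^\top a_c(x_t,s_t)\ge\eta+5\kappa\}.$$
4. Draw $t$ uniformly from $\{1,\dots,T\}$. In a new context $s$, return $\mathrm{Consensus}(\mathcal C_t,s)$, or any feasible profile if it fails.

**Theorem 1** (Subexponential learning). Under Assumptions 1 and 2, and with suitable parameters, Algorithm 1 is an $(\varepsilon,\delta)$-learner whose running time and sample size are at most
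$$\exp\Big(O\big(\sqrt{d\,\log(1/\varepsilon)\,\log(m/\delta)}\big)\Big)\cdot\mathrm{poly}.$$

*Proof.* See Appendix.

The square root has a simple explanation. The recommendation passes the tests of all $H$ points drawn from a node, so every child has only an $\tilde O(d/H)$ fraction of its parent's volume. The branch of correct conjectures thus has length about $r\approx d/\log H$, and the tree has about $m^r$ nodes. The theorem balances $m^r$ against $H$.

The next result removes $d$ from the exponent. It replaces the committee by a polynomial that amplifies failed tests, and learns the resulting vector field in a kernel space.

**Theorem 2** (Polynomial time at fixed accuracy). Under Assumptions 1 and 2, there is an $(\varepsilon,\delta)$-learner with running time
$$\Big(\frac{m}{\varepsilon\delta}\Big)^{O(1/\sqrt\varepsilon)}\cdot\mathrm{poly}.$$
Its sample size does not depend on $d$, and monotonicity is needed only at $\theta^\star$.

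*Proof.* See Appendix.

## IV. Case Study: Zero-Sum Inspection Games

### A. Setup

We now show that neither exponent can be improved. The hard games generalize the example of Section II-C. One player announces a bit. The other may challenge it, at a cost that depends on $\theta^\star$. In the observed equilibria, the bit is correct and no challenge occurs.

Let $q$ be the power of two in $[M^3,2M^3)$, and let $w$ be uniform on $\{0,1\}^M$. An *LWE sample* is a pair $(\xi,\zeta)$, where $\xi$ is uniform on $\{0,\dots,q-1\}^M$ and
$$\zeta=w^\top\xi+e\bmod q.$$
The error $e$ is an independent discrete Gaussian of width $q/M$, conditioned on $|e|\le q/16$.

**Assumption 3** (Near-exponential LWE). For every $b_0<1$, no randomized algorithm running in time $2^{O(M^{b_0})}$ distinguishes independent LWE samples with a common secret from uniform pairs with advantage at least $1/4$ for all large $M$.

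LWE was introduced in [19], where it is related to worst-case lattice problems. Binary secrets in dimension $M$ are related to general secrets in dimension about $M/\log q$ in [20].

### B. Lower Bounds

All classes below consist of two-player zero-sum games and satisfy Assumption 1 with $L=0$ and $\Theta$ the unit ball. Each feature entry is computable in time polynomial in $M$. The observations are exact pure equilibria, so $\eta=0$. We say that a task *needs time* $2^{M^{1-o(1)}}$ if, for every $b_0<1$, it cannot be done in time $2^{O(M^{b_0})}$.

**Theorem 3** (Optimality of both exponents). Let Assumption 3 hold, and fix $a\in[0,1)$. There are classes of matrix games, indexed by $M$, with
$$d\asymp M^{2-a},\qquad\log m\asymp M^a\log M,\qquad\varepsilon\asymp M^{-2},$$
for which $(\varepsilon,1/4)$-learning needs time $2^{M^{1-o(1)}}$.

*Proof.* See Appendix.

On these classes, Theorem 1 gives time $2^{O(M\log M)}$. The exponent $\sqrt{d\log m}$ is therefore correct, up to a factor $M^{o(1)}$, from polynomial $m$ up to $\log m=d^{1-\Omega(1)}$. For $a=0$, Theorem 2 also gives $2^{O(M\log M)}$, so the exponent $1/\sqrt\varepsilon$ is correct as well.

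**Corollary 1** (Network games). Let Assumption 3 hold. There are classes in which one player has two pure strategies and the other routes a unit flow through an acyclic network of size polynomial in $d$, and for which $(\varepsilon,1/4)$-learning with $\varepsilon\asymp d^{-2}$ needs time $2^{d^{1-o(1)}}$.

*Proof.* See Appendix.

At the other extreme, the dependence on $d$ persists in the smallest possible games.

**Theorem 4** (Two-by-two games). Let Assumption 3 hold. There are classes of $2\times2$ games with $d=(M+1)^2$, and with $\varepsilon$ and $\delta$ inverse polynomial in $M$, for which $(\varepsilon,\delta)$-learning needs time $2^{M^{1-o(1)}}=\exp(d^{1/2-o(1)})$.

*Proof.* See Appendix.

### C. Discussion

Three consequences follow.

First, in Theorem 4 and in Theorem 3 with $a=0$, a parameter with zero suboptimality loss can be found by convex programming, and each game is solved by a small linear program. Polynomially many samples suffice, by Proposition 1. Yet no polynomial-time learner exists. The failure of the two-step method is thus not a defect of one particular loss.

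Second, the barrier applies to the predictability loss of [1], [3]. In Theorem 3, every equilibrium has the same pure row strategy, and the reduction only needs to identify that row. Predicting, with probability $3/4$, a profile at distance less than $1/2$ from the equilibrium set is therefore equally hard.

Third, uniqueness of equilibria does not help when the data are imperfect. Take the games of Theorem 3, with the constant $\gamma=5\varepsilon$ from its proof. Subtract $\frac\mu2\|x_i\|^2$ from each utility, for any $0<\mu\le\gamma/100$. The games become $\mu$-strongly monotone, the observations have $\ell_{\rm VI}\le2\mu$, and each $\Delta_i$ changes by at most $\mu/2$. By (5) below, a profile with $\Delta\le\varepsilon$ in the new game still identifies the hidden row. So some quantitative relation between noise and monotonicity is necessary for efficient learning.

## V. Concluding Remarks

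Observed equilibria suffice to produce new ones in every monotone game covered by Assumption 1, even when the utilities are not identified. Under LWE, for games with polynomially many pure strategies and $L=0$, the worst-case time is exponential in the square root of $\min\{d,1/\varepsilon\}$, up to lower-order terms in the exponent.

The algorithms establish complexity bounds and are not proposed as practical methods. We do not know whether the square-root term in $\omega$ is needed for efficient algorithms when $L>0$. Assumption 2 also bounds the loss of every observation, and the complexity under a bound on the average loss remains open.

## Appendix

### Proof of Theorem 1

We use two standard facts.

* **Nets** [21]. Let $\beta\le1/2$. For any probability measure on $\mathbb R^d$, a sample of $O(\beta^{-1}(d\log(1/\beta)+\log(1/\delta')))$ independent points meets every closed halfspace of measure at least $\beta$, with probability at least $1-\delta'$.
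* **Sampling** [22], [23]. Let $K$ be a closed convex subset of the unit ball, given by a separation oracle. In time polynomial in $d$, $\log(1/t)$ and $1/\delta'$, one can either certify that $K$ contains no ball of radius $t$, or draw a point of $K$ whose law is within total variation $\delta'$ of uniform.

*Parameters.* Put $\rho=\kappa/2$, and for an integer $r\ge1$ set
$$\beta=\tfrac12\rho^{d/r},\qquad T=\lceil4r/\delta\rceil,\qquad Q=(14m/\delta)^r.$$
A node of depth $j$ is specified by $j$ increasing rounds and $j$ tests. The number of nodes is therefore at most
$$\sum_{j\le r}\binom Tjm^j\le(eTm/r)^r\le Q.$$
Let $H$ be the sample size in the first fact, with $\delta'=\delta/(8Q)$. Draw each point with total variation error at most $\delta/(8QH)$. Finally, set
$$\alpha=\frac{\delta}{4QH},\qquad N=\Big\lceil\frac{d\ln(3/\kappa)+\ln(4/\delta)}{\alpha}\Big\rceil .$$

*Consensus usually succeeds.* We claim that, with probability at least $1-\delta/4$ over the $N$ samples, every $\theta\in V$ satisfies
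$$\Pr_{(s,\hat x)}\big[\ell_{\rm VI}(\theta;\hat x,s)>\eta+3\kappa\big]\le\alpha.\tag{1}$$
Take a $\kappa$-net of the unit ball with at most $(3/\kappa)^d$ points. Suppose that $\theta\in V$ violates (1). Its nearest net point then has loss at most $\eta+2\kappa$ on all $N$ samples, although its loss exceeds $\eta+2\kappa$ with probability greater than $\alpha$. The probability that such a net point exists is at most $(3/\kappa)^de^{-\alpha N}\le\delta/4$. This proves the claim.

Let $\hat x_t$ be the observation paired with $s_t$; the algorithm does not use it. The committee $\mathcal C_t\subset V$ has at most $QH$ members and is independent of $(s_t,\hat x_t)$. Apply (1), a union bound over the committee, and Lemma 2 with $y=\hat x_t$. This gives
$$\Pr[\text{Consensus fails in round }t]\le\delta/4+QH\alpha=\delta/2.\tag{2}$$

*Children are small.* Let $\mathcal E$ be the event that, for every retained node $K$, the points drawn from $K$ meet every closed halfspace containing at least a $\beta$ fraction of its volume. Applying the two facts to the nodes as they are created gives $\Pr[\mathcal E]\ge1-\delta/4$.

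If Consensus returns $x_t$, every committee member satisfies $\theta^\top a_c(x_t)\le\eta+4\kappa$ for all $c$. The halfspace defining a child thus contains none of the points drawn from its parent. On $\mathcal E$, a node of depth $j$ consequently has volume at most $\beta^j\operatorname{vol}\Theta$.

*Few rounds are bad.* Let $\Theta_\rho=\theta^\star+\rho(\Theta-\theta^\star)\subseteq\Theta$. This set has volume $\rho^d\operatorname{vol}\Theta$, contains a ball of radius $\rho r_0$, and lies within distance $\kappa$ of $\theta^\star$. In particular, $\Theta_\rho\subseteq V$, and no node containing $\Theta_\rho$ is discarded. Since $\beta^r<\rho^d$, on $\mathcal E$ no node of depth $r$ contains $\Theta_\rho$.

Call round $t$ *bad* if Consensus succeeds and $\theta^{\star\top}a_c(x_t)>\eta+6\kappa=\eta+\varepsilon$ for some test $c$. In that case $\theta^\top a_c(x_t)\ge\eta+5\kappa$ throughout $\Theta_\rho$. On $\mathcal E$, the deepest node containing $\Theta_\rho$ has depth less than $r$, so it acquires a child containing $\Theta_\rho$. The largest depth of such a node therefore increases in every bad round. Hence there are fewer than $r$ bad rounds on $\mathcal E$.

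*Conclusion.* Running $\mathcal C_t$ on a new context has the same law as round $t$. By (2) and Lemma 1(a), the failure probability is at most
$$\delta/2+\delta/4+r/T\le\delta.$$
The running time and sample size are polynomial in $Q$, $1/\beta$ and the arguments of $\mathrm{poly}$. Choose
$$r=\Big\lceil\sqrt{d\ln(1/\rho)/\ln(14m/\delta)}\Big\rceil .$$
Then both $Q$ and $1/\beta$ are at most $(14m/\delta)\exp\big(\sqrt{d\ln(1/\rho)\ln(14m/\delta)}\big)$. Since $\rho=\varepsilon/12$, the stated bound follows. ∎

### Proof of Theorem 2

*An amplifying polynomial.* Let $\nu=\lceil\varepsilon^{-1/2}\log_2(16m/(\varepsilon\delta))\rceil$, and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Define
$$p(u)=T_\nu(1+u-\eta)^2=\sum_{j=0}^{2\nu}p_ju^j .$$
The recurrence $T_{j+1}(v)=2vT_j(v)-T_{j-1}(v)$ gives $\sum_j|p_j|\le25^\nu$. We have $p\ge0$ everywhere and $p\le1$ on $[-1,\eta]$. Thus $p(u)(u-\eta)\ge-2$ on $[-1,1]$. For $u>\eta+\varepsilon$,
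$$p(u)(u-\eta)\ge\varepsilon\,T_\nu(1+\varepsilon)^2\ge\frac\varepsilon4(1+\sqrt\varepsilon)^{2\nu}\ge\frac{4m}\delta .$$

*Lifting.* In the Euclidean space $\mathcal H=\bigoplus_{j=0}^{2\nu}(\mathbb R^d)^{\otimes(j+1)}$, put
$$\Psi(x,y)=\sum_c\Big(a_c(x)^{\otimes j}\otimes\Phi(z_c(x))^\top(x-y)\Big)_{j=0}^{2\nu},\qquad W^\star=\big(p_j\,(\theta^\star)^{\otimes(j+1)}\big)_{j=0}^{2\nu}.$$
Then $\|W^\star\|\le25^\nu$, and $\|\Psi(x,y)\|\le R:=m\sqrt{2\nu+1}$ for $x,y\in\mathcal X$.

For fixed $x$, the vector $\Psi(x,y)$ is linear in $x-y$. Each $W\in\mathcal H$ therefore defines a vector field $f_W$ by
$$\langle W,\Psi(x,y)\rangle=f_W(x)^\top(x-y),\qquad\text{with }\ \|f_W(x)\|\le\|W\|RG.$$
Write $u_c=\theta^{\star\top}a_c(x)\in[-1,1]$. Then $f_{W^\star}(x)=\sum_cp(u_c)F(\theta^\star;z_c(x))$. For an observation $\hat x$, Lemma 1(b) and $p\ge0$ give
$$\langle W^\star,\Psi(x,\hat x)\rangle\ge\sum_cp(u_c)(u_c-\eta)\ge\frac{4m}\delta\,\mathbf 1\big[\ell_{\rm test}(\theta^\star;x)>\eta+\varepsilon\big]-2m.\tag{3}$$

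*Prediction from $W$.* Set $N=625^\nu R^2$ and $J=\lceil(DGN)^2\rceil$. Given a context and a vector $W$ with $\|W\|\le N/R$, start at a vertex $x_1$ and iterate
$$x_{k+1}=\Pi_{\mathcal X}\Big(x_k-\frac{D}{NG\sqrt J}\,f_W(x_k)\Big).$$
Online gradient descent [24], with gradients of norm at most $NG$, has regret at most $DNG\sqrt J$. For every $y\in\mathcal X$, this yields
$$\frac1J\sum_{k=1}^J\langle W,\Psi(x_k,y)\rangle\le1.\tag{4}$$
No monotonicity of $f_W$ is needed here. The prediction is a uniformly random one of $x_1,\dots,x_J$.

*Training.* Start from $W_1=0$. For $t=1,\dots,N$, run the iteration above with $W_t$ in context $s^t$, and set
$$g_t=\frac1J\sum_k\Psi(x_k,\hat x^t),\qquad W_{t+1}=W_t+g_t/R^2 .$$
Since $\|g_t\|\le R$, we have $\|W_t\|\le N/R$ throughout. Expanding $\|W_{t+1}-W^\star\|^2$ and summing gives
$$\sum_{t=1}^N\langle W^\star-W_t,g_t\rangle\le\tfrac12R^2\|W^\star\|^2+\tfrac12N\le N.$$
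By (4), $\langle W_t,g_t\rangle\le1$. Hence $N^{-1}\sum_t\langle W^\star,g_t\rangle\le2$.

By (3), the fraction of all $NJ$ iterates with $\ell_{\rm test}(\theta^\star;x)>\eta+\varepsilon$ is at most $(2m+2)\delta/(4m)\le\delta$. The vector $W_t$ is independent of $s^t$, and the iterates depend only on these two objects. Predicting with $W_t$ for a uniformly random $t$ thus meets Definition 1, by Lemma 1(a).

*Running time.* Each $W_t$ is a linear combination of at most $NJm$ vectors of the form $(a^{\otimes j}\otimes b)_j$. The inner product of two such vectors is
$$(b^\top b')\sum_{j=0}^{2\nu}(a^\top a')^j.$$
So $f_{W_t}$ can be evaluated without forming any tensor. The total time is $N^{O(1)}\mathrm{poly}$, and $N=(m/\varepsilon\delta)^{O(1/\sqrt\varepsilon)}$. ∎

### Proof of Theorem 3

We use the following observation. Let $A$ be the payoff to the maximizing column player. Suppose that the column *pass* pays zero against every row, and that $A(b,\cdot)\le0$ for some row $b$. Then $(b,\mathrm{pass})$ is an equilibrium. Moreover, every mixed profile $(\pi,\sigma)$ satisfies
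$$2\Delta\ge\ell_{\rm sub}=\max_vA(\pi,v)-\min_{b'}A(b',\sigma)\ge\max_vA(\pi,v).$$

*The games.* Let $k=\lceil M^a\rceil$ and $B=\lceil M/k\rceil$. Pad vectors with zeros, and split their coordinates into $k$ blocks $I_1,\dots,I_k$ of size $B$. A context is a pair $s=(\xi,\zeta')$ with entries in $\{0,\dots,q-1\}$. Put $u_j=w_{I_j}^\top\xi_{I_j}$. For an integer $t$, let $\operatorname{bit}(t)$ be $0$ if $t$ is within $q/4$ of $q\mathbb Z$, and $1$ otherwise.

The rows are $b'\in\{0,1\}$. The columns are pass and all vectors $v\in\{0,\dots,Bq\}^k$. With $d=1+4kB^2$ and $S=\lceil\sqrt d\rceil$, define
$$A(b',v)=\frac1{4S^2}\Bigg[\frac1{64k}\mathbf 1\Big[b'\ne\operatorname{bit}\Big(\zeta'-\sum_jv_j\Big)\Big]-\frac1{q^2}\sum_j(u_j-v_j)^2\Bigg].$$

This payoff is linear in a normalized parameter. Let
$$\bar w_j=(w_{I_j},\mathbf 1_B),\qquad\bar\xi_j=q^{-1}\big(\xi_{I_j},-(v_j/B)\mathbf 1_B\big).$$
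Their entries lie in $[-1,1]$, and $\bar w_j^\top\bar\xi_j=(u_j-v_j)/q$. Thus $A(b',v)=\theta^{\star\top}\phi(b',v)$ for
$$\theta^\star=\frac1S\big(1,\bar w_1^{\otimes2},\dots,\bar w_k^{\otimes2}\big),$$
$$\phi(b',v)=\frac1{4S}\Big(\frac1{64k}\mathbf 1\big[b'\ne\operatorname{bit}(\zeta'-\textstyle\sum_jv_j)\big],-\bar\xi_1^{\otimes2},\dots,-\bar\xi_k^{\otimes2}\Big).$$
Set $\phi(b',\mathrm{pass})=0$. The features do not depend on $w$. We have $\|\theta^\star\|\le1$ and $\|\phi\|\le1/4$, which gives Assumption 1 with $D=2$, $G\le\sqrt m$ and $L=0$.

Put $\gamma=1/(256kS^2)$ and $\varepsilon=\gamma/5$. Then $d$, $m$ and $\varepsilon$ have the stated orders.

*The data.* Draw an LWE sample $(\xi,\zeta)$ and a uniform bit $b$. Take $\zeta'=\zeta+bq/2\bmod q$, and let the observation be $(b,\mathrm{pass})$. Then
$$\zeta'-\sum_ju_j\equiv e+bq/2\pmod q.$$
If $\operatorname{bit}(\zeta'-\sum_jv_j)\ne b$, it follows that $|\sum_j(u_j-v_j)|\ge3q/16\ge q/8$. By Cauchy–Schwarz, $\sum_j(u_j-v_j)^2\ge q^2/(64k)$. Therefore $A(b,\cdot)\le0$, and the observation is an exact equilibrium.

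The column $v=u$ pays $0$ against row $b$ and $\gamma$ against the other row. Hence every profile satisfies
$$\Delta(\theta^\star;(\pi,\sigma),s)\ge\tfrac12\gamma\,\pi(1-b),\tag{5}$$
where $\pi(1-b)$ is the probability of the wrong row. In particular, $\Delta\le\varepsilon$ forces $\pi(b)\ge3/5$.

*The reduction.* Given pairs $(\xi,\zeta)$ of unknown type, form training data and a new context as above, using our own random bits. This does not require $w$. Run the learner within its time bound, and accept if its more likely row equals the bit of the new context.

For LWE samples, we accept with probability at least $3/4$. For uniform pairs, that bit is independent of the learner's input, so we accept with probability at most $1/2$. The overhead is polynomial in $M$ and $m=2^{O(M^a\log M)}$. A learner running in time $2^{O(M^{b_0})}$ with $b_0<1$ would therefore contradict Assumption 3. ∎

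### Proof of Corollary 1

Use the same games with $k=M$ and $B=1$. Then $d=4M+1$ and $\varepsilon\asymp d^{-2}$.

Build a layered network with nodes $(j,t)$, for $0\le j\le M$ and $t\in\mathbb Z_q$, and with source $(0,0)$. For each $v_j\in\{0,\dots,q\}$, an arc from $(j-1,t)$ to $(j,t+v_j)$ carries the $j$th tensor block of $\phi$. An arc from $(M,t)$ to the sink carries the first coordinate of $\phi$, which depends only on $b'$, $\zeta'$ and $t$. A direct arc from source to sink represents pass.

Paths correspond to columns, and their features add up to $\phi$. Every unit flow is a mixture of paths, so the game is unchanged. The network has $O(Mq^2)$ arcs, and the reduction now has overhead polynomial in $M$. ∎

### Proof of Theorem 4

*The games.* A context is $(\xi,\tau)$, where $\xi\in\{0,\dots,q-1\}^M$ and $\tau$ is an integer with $|\tau|\le(M+2)q$. Put $t=(w^\top\xi-\tau)/q$. The rows are $b'\in\{0,1\}$, and the columns are pass and challenge. Passing pays zero, and
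$$A(b',\mathrm{challenge})=\gamma'\Big[\Big(\frac7{16}\Big)^2-\Big(t-\frac{1-b'}2\Big)^2\Big].$$
The bracket is a quadratic polynomial in $w$ with known coefficients of size $O(M^2)$. It is therefore linear in $\theta^\star=(w,1)^{\otimes2}/(M+1)$. A suitable inverse-polynomial $\gamma'$ makes the features have norm at most $1/4$. Set
$$\varepsilon=\gamma'/65,\qquad\delta=\frac1{8M(M+2)}.$$

*The data.* Draw an LWE sample $(\xi,\zeta)$, a uniform bit $b$, and a uniform $v\in\{-1,\dots,M\}$. Let $\tau=\zeta+vq-bq/2$, and let the observation be $(b,\mathrm{pass})$.

We have $w^\top\xi+e=\zeta+v^\star q$ for a unique $v^\star\in\{-1,\dots,M\}$, so
$$t=(v^\star-v)+b/2-e/q .$$
Thus $t-(1-b)/2$ lies within $1/16$ of $\mathbb Z+1/2$. Consequently $A(b,\mathrm{challenge})\le0$, and the observation is an exact equilibrium.

Call the draw *critical* if $v=v^\star$. This event has probability $1/(M+2)$ and is independent of $(\xi,e,b)$. In a critical draw, the context is
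$$\big(\xi,\ w^\top\xi+e-bq/2\big).\tag{6}$$
A challenge then pays at least $48\gamma'/256$ against row $1-b$, and at least $-32\gamma'/256$ against row $b$. If $\pi(1-b)\ge1/2$, it pays at least $\gamma'/32$ against $\pi$. By the observation in the proof of Theorem 3, this gives $\Delta\ge\gamma'/64>\varepsilon$.

Let $h(s)$ be the learner's more likely row. For fixed $w$ and $b$, let $p_b$ be the probability that $h$ differs from $b$ on the context (6), over $\xi$, $e$ and the run of the learner. The preceding paragraph shows that
$$p_0+p_1\le2(M+2)\delta .$$

*Recovering the secret.* Train the learner on data generated as above. Take a fresh sample $(\xi,\zeta)$, and perform the following procedure for each of the $M+2$ values $\tau_0=\zeta+vq$. We analyze the value $\tau_0=w^\top\xi+e$.

For each $i$, obtain $\xi^{(i)}$ by adding $q/2$ modulo $q$ to the $i$th coordinate of $\xi$. This vector is uniform and independent of $e$.

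* If $\xi_i<q/2$, then $\tau_0=w^\top\xi^{(i)}+e-w_iq/2$. Estimate $w_i$ by $h(\xi^{(i)},\tau_0)$.
* Otherwise, $\tau_0-q/2=w^\top\xi^{(i)}+e-(1-w_i)q/2$. Estimate $w_i$ by $1-h(\xi^{(i)},\tau_0-q/2)$.

In both cases the query has the form (6), with $\xi^{(i)}$ in place of $\xi$. Each estimate is therefore wrong with probability at most $p_0+p_1$. By a union bound, all $M$ estimates are correct with probability at least $1-2M(M+2)\delta=3/4$.

We now have $M+2$ candidate secrets. Draw $M$ further samples. Accept if some candidate $w'$ has all residuals $\zeta-w'^\top\xi$ within $q/16$ of $q\mathbb Z$. For LWE samples, we accept with probability at least $3/4$. For uniform pairs, we accept with probability at most $(M+2)(1/8+1/q)^M=o(1)$. The overhead is polynomial in $M$, so Assumption 3 gives the stated bound. ∎
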